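# Sharp Length Thresholds for a Loose Cycle Count in the Sparse Hypergraph Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the two-block hypergraph stochastic block model with bounded expected degree, above the Kesten–Stigum threshold $\beta^2>\alpha$. Zhang et al. 2022 detect its communities and estimate its parameters from the number of hyperedges and the number $X_k$ of loose cycles of length $k=\lfloor\log^{1/4}n\rfloor$. We determine how far $k$ can be increased, among all lengths with $k\to\infty$ and $k=o(\log^2 n)$. The count is asymptotically Poisson if and only if $k\alpha^k=o(n)$. Detection and estimation survive beyond this range, and then stop within a bounded distance of
$$k^*=\frac{\frac12\log n-\log\log n}{\log(\alpha/\beta)}.$$
When $k-k^*\to\infty$, no function of the two exact counts distinguishes the model from its Erdős–Rényi counterpart asymptotically better than guessing. This lower bound follows from a normal approximation in total variation, valid even when $X_k$ exceeds every power of $n$. We also show that $m$ consecutive cycle counts, with the number of hyperedges, give consistent estimators up to length $(m-\epsilon)k^*$.

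## 1 Introduction

Counting cycles is a basic way to decide whether a sparse network has communities. A block model with equal expected degrees has the same unlabelled local limit as an Erdős–Rényi model, but its expected cycle counts are different. Mossel, Neeman and Sly [9] used this difference to test for two communities in graphs and to estimate the model parameters. Yuan et al. [16] and Zhang et al. [17] carried the method over to hypergraphs, using loose cycles.

Above the Kesten–Stigum threshold, the Poisson approximation predicts a signal-to-noise ratio that grows exponentially with the cycle length. This suggests taking the cycles as long as possible. However, the approximation is proved in [9, 17] only for lengths $O(\log^{1/4}n)$. We ask where it fails, and whether the count remains informative afterwards.

### 1.1 The model and its loose cycles

We identify a $d$-uniform hypergraph on $[n]$ with its set of hyperedges. A *loose path* is a sequence of hyperedges in which consecutive members share exactly one vertex and all other pairs are disjoint. A *loose $k$-cycle*, $k\ge3$, is the cyclic analogue, with $k$ hyperedges and $k(d-1)$ vertices. A *linear forest* is a vertex-disjoint union of loose paths. Every proper subset of a loose cycle is a linear forest.

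Fix $d\ge2$ and $a\ge b>0$. Under $\mathbb P_n$, the vertices receive independent uniform spins $\sigma_i\in\{\pm1\}$. Given the spins, each $d$-set $e$ is included in $H$ independently. Its probability $p_e$ is $a/\binom n{d-1}$ if its spins agree, and $b/\binom n{d-1}$ otherwise. As in [17], put
$$\alpha=(d-1)\frac{a+(2^{d-1}-1)b}{2^{d-1}},\qquad \beta=(d-1)\frac{a-b}{2^{d-1}},$$
and let $\lambda=\beta/\alpha\in[0,1)$. The Erdős–Rényi model $\tilde{\mathbb P}_n$ has the same $\alpha$ and has $\beta=0$. Its hyperedge probability is $\bar p=\alpha/\big((d-1)\binom n{d-1}\big)$.

Let $M$ be the number of hyperedges and $X_k$ the number of loose $k$-cycles. With $(n)_j$ denoting the falling factorial, the mean of $X_k$ under $\tilde{\mathbb P}_n$ is
$$\nu_k(\alpha)=\frac{\alpha^k}{2k}\,\frac{(n)_{k(d-1)}}{((n)_{d-1})^k}.$$
The length $k$ depends on $n$ throughout.

### 1.2 Main results

Suppose $\beta^2>\alpha$, which forces $\alpha>1$. Define
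$$k^*=\frac{\frac12\log n-\log\log n}{\log(1/\lambda)},\qquad v=\frac{2(d-1)^2}{\alpha(\alpha-1)},\qquad \hat\alpha=\frac{d(d-1)M}{n}.$$
Let $\Phi$ be the standard normal distribution function.

**Theorem 1.1.** *Suppose $\beta^2>\alpha$, $k\to\infty$ and $k=o(\log^2n)$. The total variation distance between the laws of $(M,X_k)$ under $\mathbb P_n$ and $\tilde{\mathbb P}_n$ is*
$$2\Phi\left(\frac{\log(1/\lambda)}{\sqrt v}\,\lambda^{k-k^*}\right)-1+o(1).$$
*In particular, it tends to $1$ if and only if $k-k^*\to-\infty$, and to $0$ if and only if $k-k^*\to+\infty$.*

Since $(a,b)$ is a linear function of $(\alpha,\beta)$, it suffices to estimate the latter pair.

**Theorem 1.2.** *Assume the hypotheses of Theorem 1.1.*

*(1) If $k-k^*\to-\infty$, then $\hat\alpha\to\alpha$ and $|2kX_k-\hat\alpha^k|^{1/k}\to\beta$ in probability.*

*(2) Otherwise, for every $\beta'\in[0,\beta)$, no function of $(M,X_k)$ is a consistent estimator at both $(\alpha,\beta)$ and $(\alpha,\beta')$.*

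The estimators in (1) are those of [17, Theorem 1.2], apart from the normalisation of $\hat\alpha$. The one printed there agrees with ours for $d=2$ and needs this correction for $d\ge3$. Thus, in our range, those estimators work for exactly the lengths at which any estimator based on the same two numbers can work.

The restriction to one length is essential.

**Theorem 1.3.** *Suppose $\beta^2>\alpha$. Fix an integer $m\ge1$ and $\epsilon>0$, and let $k\to\infty$ with $k\le(m-\epsilon)k^*$. Put*
$$D=\sum_{i=0}^{m-1}\binom{m-1}{i}\frac{(-1)^i}{k+i}\left(\frac{X_{k+i}}{\nu_{k+i}(\hat\alpha)}-1\right).$$
*Then $\hat\alpha|D|^{1/k}\to\beta$ in probability under $\mathbb P_n$, and the laws of $D$ under $\mathbb P_n$ and $\tilde{\mathbb P}_n$ are asymptotically orthogonal.*

For example, at $k=\lfloor 3k^*/2\rfloor$ each of $(M,X_k)$ and $(M,X_{k+1})$ is useless for detection, while $(M,X_k,X_{k+1})$ detects the communities and estimates $a$ and $b$.

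The closest earlier results are [9, 16, 17]. Mossel, Sly and Sohn [11] showed that cycles of length $O(\log\log n)$ give an optimal test below the weak recovery threshold. Spectral methods reach the Kesten–Stigum threshold in hypergraphs [12, 15]. They use more of the data than $(M,X_k)$, so our lower bound does not apply to them.

An ordinary central limit theorem cannot give that lower bound, because the low-order digits of $X_k$ might reveal the communities. We need a local limit theorem. Such theorems are known for fixed subgraphs of dense random graphs [4, 6, 14] and for triangles in sparse ones [1, 13]. We know of none beyond the Poisson range for cycles of growing length at bounded expected degree, even in $G(n,c/n)$.

We borrow several tools. Combining a weak normal approximation with insensitivity to shifts follows Röllin and Ross [13]. Decoupling [5] followed by Taylor expansion was used for characteristic functions by Berkowitz [4]. The variance calculation uses an orthogonal expansion of the kind developed by Janson [8]. The new ingredient is a family of planted cycles with switchable hyperedges, which is statistically invisible but randomises $X_k$ at every required scale.

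Section 2 states the limit laws and deduces Theorems 1.1 and 1.2. Section 3 proves the limit laws. Section 4 treats several lengths, and Section 5 concludes.

## 2 The distribution of long loose cycles

Write $T=(M,X_k)$, and set
$$\bar M=\frac{n\alpha}{d(d-1)},\qquad \mu=\frac{\alpha^k+\beta^k}{2k},\qquad \tau^2=\frac{\alpha^k}{2k}+\frac{v\alpha^{2k}}{4n},$$
$$\Sigma=\begin{pmatrix}\bar M&\alpha^k/2\\ \alpha^k/2&\tau^2+\alpha^{2k}/(4\bar M)\end{pmatrix}.$$
The matrix $\Sigma$ does not depend on $\beta$, and its correlation coefficient is bounded away from $1$. Let $U$ be uniform on $[-\frac12,\frac12)^2$ and independent of $H$. Adding $U$ to $T$ loses no information, since rounding recovers $T$.

**Theorem 2.1.** *Let $a\ge b>0$, $\alpha>1$ and $3\le k=o(\log^2n)$. The following hold under $\mathbb P_n$.*

*(1) If $k\alpha^k/n\to0$, then $d_{TV}(X_k,\mathrm{Pois}(\mu))\to0$.*

*(2) If $\alpha^k\ge n/\log^2n$, then $d_{TV}\big(T+U,\ \mathcal N((\bar M,\mu),\Sigma)\big)\to0$.*

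*(3) If $k\alpha^k/n\not\to0$, there is no sequence $\rho_n$ with $d_{TV}(X_k,\mathrm{Pois}(\rho_n))\to0$.*

Part (1) is a direct application of the Stein–Chen method. The main work is in part (2).

Every admissible sequence of lengths splits into subsequences covered by (1) and (2). Hence
$$2kX_k=\alpha^k+\beta^k+O_P\big(\sqrt{k\alpha^k}+k\alpha^k/\sqrt n\big).\tag{1}$$
We also use the identity
$$\sqrt n\,\lambda^k=\lambda^{k-k^*}\log n.\tag{2}$$

*Proof of Theorem 1.1.* By passing to subsequences, assume that $k-k^*$ converges in $[-\infty,\infty]$.

Suppose the limit is $-\infty$. By (2) and $\beta^2>\alpha$, the error in (1) is $o_P(\beta^k)$. Thus $(2kX_k-\alpha^k)/\beta^k$ tends to $1$ under $\mathbb P_n$ and to $0$ under $\tilde{\mathbb P}_n$, and the distance tends to $1$.

Otherwise $k\ge k^*-O(1)$. Since $2\log(1/\lambda)<\log\alpha$, we have $\alpha^k\ge n^{1+c}$ for some $c>0$. Theorem 2.1(2) applies to both models. The two normal laws have the same covariance, and their means differ by $(0,\beta^k/2k)$. As $(\Sigma^{-1})_{22}=\tau^{-2}$, their distance is $2\Phi(\Delta/2)-1$, where
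$$\Delta=\frac{\beta^k}{2k\tau}=(1+o(1))\frac{\log n}{k\sqrt v}\,\lambda^{k-k^*}.\tag{3}$$
If $k-k^*\to\infty$, then $\Delta\to0$. If $k-k^*$ is bounded, then $(\log n)/k\to2\log(1/\lambda)$. Both cases give the stated formula. $\square$

*Proof of Theorem 1.2.* (1) Lemma 3.2 below gives $\hat\alpha=\alpha+O_P(n^{-1/2})$, so $\hat\alpha^k=\alpha^k+O_P(k\alpha^k/\sqrt n)$. By (1) and (2), $2kX_k-\hat\alpha^k=(1+o_P(1))\beta^k$.

(2) Take a subsequence on which $k-k^*$ is bounded below. By Theorem 2.1(2), the distance between the laws of $T$ at $\beta$ and at $\beta'$ is at most $2\Phi(\Delta/2)-1+o(1)$. By (3) this stays away from $1$. An estimator consistent at both points would force it to tend to $1$. $\square$

## 3 Building blocks for the limit laws

Assume the hypotheses of Theorem 2.1, and write $X=X_k$. Constants $c,C>0$ depend only on $a,b,d$, and $x\lesssim y$ means $x\le n^{o(1)}y$. The letter $L$ denotes a loose $k$-cycle in the complete hypergraph. For sets of hyperedges, put $p(G)=\prod_{e\in G}p_e$, and write $G\sim G'$ if they have a common hyperedge.

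Write $p_e=\bar p\,\psi_e$, so that
$$\psi_e=1-\lambda+2^{d-1}\lambda\,\mathbf 1\{\text{the spins in }e\text{ agree}\}.$$
For uniform spins, $\psi_e$ has conditional mean $1$ given one spin of $e$, and $1+\lambda\sigma_x\sigma_y$ given two. Therefore $\prod\psi_e$ has conditional mean $1+\lambda^s\sigma_x\sigma_y$ on a loose path of length $s$ from $x$ to $y$. On a loose $k$-cycle it has mean $1+\lambda^k$.

Call $\sigma$ *balanced* if $|\sum_i\sigma_i|\le n^{2/3}$, an event of probability $1-o(1)$. **Except in Lemma 3.2(2) and Section 3.4, we condition on a balanced $\sigma$.** The hyperedges are then independent, and all estimates are uniform in $\sigma$.

### 3.1 Counting estimates

**Lemma 3.1.** *Let $S$ be a linear forest with $s$ hyperedges and $t\ge1$ components, and let $A$ be a set of at most $dk$ vertices. Then*
$$w(S):=\sum_{L\supset S}p(L\setminus S)\ \le\ \sum_{L\supset S}p(L\setminus S)\,2^{|A\cap(V(L)\setminus V(S))|}\ \le\ \alpha^{k-s}\frac{C^tk^{t-1}}{n^t}.$$

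*Proof.* By balance, every vertex $x$ satisfies
$$(d-1)\sum_{e\ni x}p_e\,2^{|A\cap(e\setminus x)|}\le\alpha(1+Cn^{-1/3}).$$
The hyperedges containing two given vertices have total probability at most $C/n$. Summing one hyperedge at a time, the loose paths of length $u\le k$ between two given vertices have total weight at most $C\alpha^u/n$.

To complete $S$ to a cycle, choose a cyclic order of its components, in at most $(t-1)!$ ways. Choose their entry and exit vertices, in at most $C^t$ ways. Choose the lengths of the $t$ connecting paths, which sum to $k-s$, in at most $k^{t-1}/(t-1)!$ ways. Now apply the path bound $t$ times. $\square$

**Lemma 3.2.** *(1) For balanced $\sigma$, $\mathbb E[X\mid\sigma]=(1+o(1))\mu$. If $k\to\infty$, each entry of $\Sigma_\sigma=\mathrm{Cov}(T\mid\sigma)$ is $1+o(1)$ times the corresponding entry of $\Sigma$.*

*(2) For uniformly random $\sigma$, $\mathbb E[M\mid\sigma]=\bar M+O_P(1)$ and $\mathbb E[X\mid\sigma]=\mu(1+O_P(k^2/n))$.*

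*Proof.* Note that $\nu_k=\nu_k(\alpha)=(1+O(k^2/n))\alpha^k/2k$.

(1) Sample at most $dk$ distinct vertices, avoiding at most $dk$ given ones. Each spin pattern has $1+O(kn^{-1/3})$ times its uniform probability. This gives the mean.

Let $I_e=\mathbf 1\{e\in H\}$. Expanding $X$ in the orthogonal products $\prod_{e\in S}(I_e-p_e)$ gives
$$\mathrm{Var}\,X=(1+o(1))\Big(\sum_Lp(L)+\sum_Sp(S)w(S)^2\Big),$$
where $S$ ranges over nonempty linear forests. The first sum is $(1+o(1))\alpha^k/2k$.

Let $P_s$ be the expected number of loose paths of length $s$ under $\tilde{\mathbb P}_n$. Uniformly in $s<k$,
$$P_1=(1+o(1))\bar M,\qquad P_s=(1+o(1))\frac{n\alpha^s}{2(d-1)^2}\quad(s\ge2).$$
Under $\tilde{\mathbb P}_n$, double counting gives $w(S)=k\nu_k/P_s$ for such a path. By the sampling estimate, the spins multiply $w(S)$ by $1+O(\lambda^{k-s})+o(1)$, and multiply $\sum_Sp(S)$ by $1+o(1)$. So the forests with one component contribute
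$$(1+o(1))\,k^2\nu_k^2\sum_{s<k}\frac1{P_s}=(1+o(1))\frac{\alpha^{2k}}4\Big(\frac1{\bar M}+\frac vn\Big).$$

A cycle has at most $k^{2t}$ subsets with $t$ components, so $\sum_Sp(S)w(S)\le k^{2t}\mathbb EX$ over forests with $t$ components. By Lemma 3.1, the terms with $t\ge2$ contribute $\lesssim\alpha^{2k}/n^2$, which is negligible. Finally, $\mathrm{Var}\,M=(1+o(1))\bar M$ and
$$\mathrm{Cov}(M,X)=\sum_ep_e(1-p_e)w(\{e\})=(1+o(1))k\,\mathbb EX.$$

(2) The mean of $\mathbb E[X\mid\sigma]$ is $\nu_k(1+\lambda^k)$. Suppose $L$ and $L'$ have $u$ common vertices. If $u\le1$, spin-flip symmetry shows that $\prod_L\psi_e$ and $\prod_{L'}\psi_e$ are uncorrelated. In general their product has mean at most $4\cdot2^u$, because identifying $u$ pairs of independent spins is conditioning on an event of probability $2^{-u}$.

Two uniformly chosen cycles have $u$ common vertices with probability at most $(Ck^2/n)^u$. Hence $\mathrm{Var}\,\mathbb E[X\mid\sigma]=O(\nu_k^2k^4/n^2)$. Likewise, only pairs of hyperedges with at least two common vertices contribute to $\mathrm{Var}\,\mathbb E[M\mid\sigma]$, which is therefore $O(1)$. The mean of $M$ is $\bar M+O(1)$. $\square$

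In the next two subsections assume $\alpha^k\ge n/\log^2n$, and set
$$r=\alpha^k/n,\qquad\delta=1/40,\qquad\eta=n^{-1/2+\delta}.$$
The standard deviations of $M$ and $X$ are $n^{1/2+o(1)}$ and $n^{1/2+o(1)}r$.

### 3.2 Normal approximation with a small added noise

Let $Z=\Sigma_\sigma^{-1/2}(T-\mathbb ET)$, and let $\Gamma$ be an independent standard normal vector in $\mathbb R^2$.

**Lemma 3.3.** $d_{TV}(Z+\eta\Gamma,\Gamma)\to0$.

*Proof.* We use the decomposition of [3] and the smoothing of [7]. Let $G_i$ run over all single hyperedges and all loose $k$-cycles. Then $Z=\sum_i\xi_i$, with $\xi_i=c_i(\mathbf 1\{G_i\subset H\}-p(G_i))$. Here $|c_i|\lesssim n^{-1/2}$ for a hyperedge and $|c_i|\lesssim n^{-1/2}/r$ for a cycle. Put
$$\varepsilon=\sum_i\ \sum_{j:\,G_j\sim G_i}\ \sum_{l:\,G_l\sim G_i\cup G_j}|c_i||c_j||c_l|\,p(G_i\cup G_j\cup G_l).$$

We first show that $\varepsilon\lesssim n^{-1/2}$. Let $G$ be connected with at most $2k$ hyperedges, and let $\rho(G)$ be the cycle rank of its vertex–hyperedge incidence graph. At most $2^{\rho(G)}$ edge sets of the incidence graph have a prescribed set of odd-degree nodes. So $G$ contains at most $2^{\rho(G)}$ loose cycles. By choosing end hyperedges first, it also contains at most $2^{\rho(G)}(2k)^{2t}$ linear forests with $t$ components. Applying Lemma 3.1 to $S=L\cap G$ gives
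$$\sum_{L\sim G}p(L\setminus G)\lesssim2^{\rho(G)}r.$$

Suppose $L\ne L'$ share a nonempty linear forest with $t$ components, and $u$ further vertices. Then $\rho(L\cup L')=1+t+u$. Lemma 3.1 with $A=V(L)$ therefore gives
$$\sum_{L'\sim L}p(L'\setminus L)\,2^{\rho(L\cup L')}\lesssim r.$$

Consider the triples in $\varepsilon$ with exactly $q$ members that are cycles. If $q\ge1$, these cycles are connected under $\sim$, and each single hyperedge of the triple lies in one of them. Since $\mathbb EX\lesssim nr$, the last two bounds show that these triples have total probability $\lesssim nr^q$. This also holds for $q=0$. Their coefficients are $\lesssim n^{-3/2}r^{-q}$, so $\varepsilon\lesssim n^{-1/2}$.

Now let $f$ have third derivatives bounded by $K$. Let $Z_i$ be the sum of $\xi_j$ over $G_j\sim G_i$, and $Z_{ij}$ the sum of $\xi_l$ over $G_l\sim G_i\cup G_j$. Since $\xi_i$ is independent of $Z-Z_i$,
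$$\mathbb E[\xi_i\cdot\nabla f(Z)]=\mathbb E[\xi_i^{\top}\nabla^2f(Z)Z_i]+O(K\,\mathbb E|\xi_i||Z_i|^2).$$
Since $(\xi_i,\xi_j)$ is independent of $Z-Z_{ij}$, we may replace $\nabla^2f(Z)$ by its mean in $\mathbb E[\xi_i^{\top}\nabla^2f(Z)\xi_j]$. The error is at most
$$CK\big(\mathbb E[|\xi_i||\xi_j||Z_{ij}|]+\mathbb E[|\xi_i||\xi_j|]\,\mathbb E|Z_{ij}|\big).$$
Sum these identities, using $\mathrm{Cov}\,Z=I$ and $p(G)p(G')\le p(G\cup G')$. We obtain
$$\big|\mathbb E[\operatorname{tr}\nabla^2f(Z)-Z\cdot\nabla f(Z)]\big|\le CK\varepsilon.\tag{4}$$

For measurable $g$ with $|g|\le1$, let $g_s(z)=\mathbb Eg(e^{-s}z+\sqrt{1-e^{-2s}}\,\Gamma)$. Its third derivatives are at most $Ce^{-3s}(1-e^{-2s})^{-3/2}$. Define $s_0$ by $e^{2s_0}=1+\eta^2$, and take $f=-\int_{s_0}^\infty(g_s-\mathbb Eg(\Gamma))\,ds$. Then $K\le C/\eta$ and
$$\operatorname{tr}\nabla^2f-z\cdot\nabla f=g_{s_0}-\mathbb Eg(\Gamma).$$
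By (4), $d_{TV}(Z+\eta\Gamma,\sqrt{1+\eta^2}\,\Gamma)\le C\varepsilon/\eta\to0$. As $\eta\to0$, the lemma follows. $\square$

### 3.3 Insensitivity to shifts

The next lemma allows us to remove the added noise.

**Lemma 3.4.** *$d_{TV}(T,T+z)\to0$ uniformly over $z\in\mathbb Z^2$ with $|z_1|\le n^{2\delta}$ and $|z_2|\le n^{2\delta}r$.*

Switching one hyperedge changes $X$ by about $r$, which may be far too coarse. We therefore switch several hyperedges spaced along a planted cycle. Their joint effect is governed by the number of cycles passing through all of them, and this number can be tuned from about $r$ down to exactly $1$.

*Proof.* **Step 1: planting.** Put
$$h=\lfloor\delta\log_\alpha n\rfloor,\qquad N=\lfloor n^{9\delta}\rfloor,\qquad r_j=r\alpha^{-(j-1)h}.$$
Let $J$ be the first index with $r_J\le n^{-\delta}$. Then $2\le J=o(\log n)$, so $2^J=n^{o(1)}$. Also $r_J\ge n^{-2\delta}$, so $k-(J-1)h\ge h$.

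For each level $j=0,\dots,J$, choose $N$ independent *gadgets*, independently of $H$.

- A gadget of level $0$ is one marked hyperedge $e$, chosen with probability $p_e/\mathbb EM$.
- A gadget of level $j\ge1$ is a cycle $L$, chosen with probability $p(L)/\mathbb EX$, with a uniformly random first hyperedge and direction. Its hyperedges in positions $1,h+1,\dots,(j-1)h+1$ are marked.

Let $F$ be the union of the gadgets, so $|F|\lesssim n^{9\delta}$. By Lemma 3.1, a gadget contains a given vertex with probability $\lesssim1/n$. Hence the gadgets are vertex-disjoint with probability $1-o(1)$, and we condition on this event.

Give each marked hyperedge an independent fair bit $x_e$. Let $F_x$ be $F$ without the marked hyperedges whose bit is $0$, and put $H^*=H\cup F_x$. We claim that
$$d_{TV}(H^*,H)\to0.\tag{5}$$

For fixed $G$, the law of $H\cup G$ has density $\mathbf 1\{G\subset H\}/p(G)$ with respect to that of $H$. So the density of $H^*$ has second moment at most $\mathbb E[p(F\cap F')^{-1}]$, where $F'$ is an independent copy of $F$.

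Fix $F$. It has at most $(k|F|)^t$ linear subforests with $t$ components. For one unconditioned cycle gadget $L'$, Lemma 3.1 gives
$$\mathbb E[p(F\cap L')^{-1}]-1\le\frac1{\mathbb EX}\sum_{L\sim F}p(L\setminus F)\lesssim\frac{|F|}n.$$
The same bound holds for a gadget of level $0$. When the gadgets of $F'$ are disjoint, $p(F\cap F')^{-1}$ factorises over them. Thus the second moment is at most
$$(1+o(1))\big(1+n^{9\delta-1+o(1)}\big)^{(J+1)N}=1+o(1),$$
which proves (5).

**Step 2: cycles through the marks.** Fix a level $j\ge1$. For $i\le j$, let $B_i$ consist of the $i$-th marked hyperedges of the gadgets of that level. Call a loose $k$-cycle of $H\cup F$ *relevant* if it contains a hyperedge of each of $B_1,\dots,B_j$.

For a gadget $g$ of level $j$, let $W_g$ count the loose $k$-cycles of $H\cup F$ whose marked hyperedges are exactly those of $g$. Let $R_j$ count the remaining relevant cycles. Call $g$ *good* if
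$$n^{-\delta}r_j\le W_g\le n^{2\delta}r_j\quad\text{when }j<J,\qquad W_g=1\quad\text{when }j=J.$$
We claim that the following hold with probability $1-o(1)$.

(a) No marked hyperedge belongs to $H$, and at least $cN$ gadgets of level $0$ consist of isolated vertices of $H$.

(b) $R_j\le r_j$ for every $j\ge1$.

(c) Every level $j\ge1$ has at least $N/2$ good gadgets.

The first part of (a) is a union bound. The number of isolated vertices of $H$ has mean of order $n$ and variance $O(n)$, which gives the second part.

For (b), let $L$ be a relevant cycle that is not a gadget. Suppose $L\cap F$ has $s$ hyperedges and $t$ components. Marks are at least $h$ apart around each gadget, so an arc of length $s'$ contains at most $1+s'/h$ marks. Hence $s\ge(j-t)h$. Given $F$, Lemma 3.1 bounds the expected number of relevant cycles with $t\ge2$ by
$$\sum_{t\ge2}(k|F|)^t\,\alpha^{k-(j-t)h}\Big(\frac{Ck}n\Big)^t\lesssim r_j\,n^{19\delta-1}.\tag{6}$$
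Every cycle counted by $R_j$ has hyperedges in two different gadgets, and so has $t\ge2$. Markov's inequality gives (b).

For (c), consider the cycles counted by $W_g$ other than $g$ itself. Those with $t=1$ meet $F$ in one of at most $k^2$ arcs of $g$, each of length at least $(j-1)h$. Together with (6), this gives
$$\mathbb E(W_g-1)\lesssim r_j.\tag{7}$$

For a lower bound on $W_g$, let $\pi$ be the initial arc of $g$ of length $\ell=(j-1)h+1$. Let $W'$ count the loose $k$-cycles of $H\cup g$ containing $\pi$. On (a) we have $W_g\ge W'$. Before conditioning on disjointness, $(H\cup g,g,\pi)$ takes each admissible value $(G,L,\pi)$ with probability $\mathbb P(H=G)/(k\,\mathbb EX)$. Therefore
$$\mathbb P(W'\le y)\le\frac{y\,\mathbb E[\text{number of loose paths of length }\ell\text{ in }H]}{k\,\mathbb EX}\le\frac{Cy}{r_j}.\tag{8}$$

Recall that $r_j>n^{-\delta}$ for $j<J$, while $r_J\le n^{-\delta}$. By (7) and (8), the probability that (a) holds and a given gadget is not good is $\lesssim n^{-\delta}$. Markov's inequality and a union bound over the levels give (c).

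**Step 3: the characteristic function.** Fix $(H,F)$ satisfying (a)–(c), so that only the bits are random. Write $\mathrm e(y)=e^{2\pi iy}$ and
$$\varphi(\theta)=\mathbb E_x\,\mathrm e\big(\theta\cdot T(H^*)\big),\qquad b_1=\frac{n^{-4\delta}}8,\qquad b_2=\frac{n^{-3\delta}}{4r}.$$
We claim that, for $\theta\in[-\frac12,\frac12]^2$,
$$|\varphi(\theta)|\le\exp(-n^{\delta/2})\quad\text{unless }|\theta_1|\le b_1\text{ and }|\theta_2|\le b_2.\tag{9}$$

The gadgets of level $0$ in (a) affect only $M$. Thus $|\varphi(\theta)|\le|\cos\pi\theta_1|^{cN}$, which proves (9) when $|\theta_1|>b_1$.

Suppose now that $|\theta_1|\le b_1$ and $|\theta_2|>b_2$. Choose the smallest $j<J$ with $|\theta_2|n^{2\delta}r_j\le\frac14$, and take $j=J$ if there is none.

If $j<J$, then $|\theta_2|r_j\ge n^{-3\delta}/4$. This follows from minimality when $j\ge2$, and from $|\theta_2|>b_2$ when $j=1$. So good gadgets of level $j$ have $|\theta_2|W_g\in[n^{-4\delta}/4,\frac14]$. If $j=J$, then $r_{J-1}\le1$ gives $|\theta_2|>n^{-2\delta}/4$, and good gadgets have $W_g=1$.

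In every case $|\theta_2|R_j\le1$. Moreover, for each good gadget of level $j$, the number
$$y_g=\theta_2W_g+\theta_1\mathbf 1\{j=1\}$$
is at distance at least $b_1$ from the integers.

Condition on all bits outside $B_1,\dots,B_j$. Take two independent copies $x^0,x^1$ of the bits in these blocks. For $\omega\in\{0,1\}^j$, let $T^\omega$ be the value of $T(H^*)$ when block $B_i$ uses copy $\omega_i$. Applying Cauchy–Schwarz once per block gives
$$\big|\mathbb E\,\mathrm e(\theta\cdot T(H^*))\big|^{2^j}\le\mathbb E\,\mathrm e(Q),\qquad Q=\sum_\omega(-1)^{|\omega|}\,\theta\cdot T^\omega.\tag{10}$$

Each cycle of $H\cup F$ contributes the product of its bits to $X(H^*)$. The alternating sum removes this product unless the cycle is relevant. It also removes $M$ when $j\ge2$, since $M$ is affine in the bits. Hence
$$Q=\sum_gy_g\chi_g+\theta_2E,\qquad\chi_g=\prod_{e\text{ marked in }g}(x_e^0-x_e^1),$$
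where $g$ ranges over level $j$. Here $E$ is a sum of at most $R_j$ terms, each bounded by $1$ in absolute value and depending on at most $k$ gadgets. The $\chi_g$ are independent, and for good $g$,
$$0\le\mathbb E\,\mathrm e(y_g\chi_g)=1-2^{-j}(1-\cos2\pi y_g)\le\exp(-c\,2^{-j}n^{-8\delta}).$$

Replace $\mathrm e(\theta_2E)$ by its Taylor polynomial of degree $q-1$, where $q=\lfloor n^\delta\rfloor$. The error is at most $(2\pi)^q/q!$. Expanding the powers of $E$ gives a combination of functions bounded by $1$, with total absolute coefficient at most $e^{2\pi}$. Each function depends on at most $qk\le N/4$ gadgets, so it is independent of at least $N/4$ good gadgets. Consequently
$$|\mathbb E\,\mathrm e(Q)|\le\frac{(2\pi)^q}{q!}+e^{2\pi}\exp(-c\,2^{-j}Nn^{-8\delta})\le\exp(-n^{\delta-o(1)}).$$
Since $2^j=n^{o(1)}$, inequality (10) proves (9).

**Step 4: shifts.** Let $f$ be the probability mass function of $T(H^*)$ given $(H,F)$. It is supported in $[0,\Lambda]^2$, where $\Lambda=n^{dk}=\exp(o(\log^3n))$.

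Fix a Schwartz function $\kappa$ whose Fourier transform takes values in $[0,1]$, equals $1$ on $[-1,1]$, and vanishes outside $[-2,2]$. On $\mathbb Z^2$, put $K(y)=b_1b_2\,\kappa(b_1y_1)\kappa(b_2y_2)$. By Poisson summation, its Fourier transform takes values in $[0,1]$ and equals $1$ on the box excluded in (9).

Fourier inversion now gives $|f-f*K|\le\exp(-n^{\delta/2})$ pointwise. Sum this over $[-2\Lambda,2\Lambda]^2$. Outside that square $f$ vanishes, and $|f*K|$ has total mass $o(1)$ because $\Lambda b_1,\Lambda b_2\to\infty$. Thus $\|f-f*K\|_1\to0$. Finally,
$$\|K(\cdot+z)-K\|_1\le C(b_1|z_1|+b_2|z_2|)\le Cn^{-\delta}.$$
It follows that $\|f(\cdot+z)-f\|_1\to0$ uniformly. Average over $(H,F)$ and apply (5). $\square$

### 3.4 Completing the proof

*Proof of Theorem 2.1.* (1) We use the following Stein–Chen bound [2]. If $X=\sum_iI_i$ is a sum of indicators, $i\sim i$, and each $I_i$ is independent of $(I_j)_{j\not\sim i}$, then
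$$d_{TV}(X,\mathrm{Pois}(\mathbb EX))\le\frac1{\mathbb EX}\sum_i\Big(\sum_{j\sim i}\mathbb EI_i\,\mathbb EI_j+\sum_{j\sim i,\,j\ne i}\mathbb E[I_iI_j]\Big).$$
Given a balanced $\sigma$, Lemma 3.1 bounds the right side by
$$\max_L\Big(p(L)+2\sum_{\emptyset\ne S\subsetneq L}w(S)\Big)\le o(1)+Ck\sum_{s\ge1}\frac{\alpha^{k-s}}n+\alpha^k\sum_{t\ge2}\Big(\frac{Ck^3}n\Big)^t=o(1).$$
By Lemma 3.2(2), $\mathbb E[X\mid\sigma]=\mu+o_P(\sqrt\mu)$. So replacing the conditional mean by $\mu$ costs $o_P(1)$ in total variation. Average over $\sigma$.

(2) Fix a balanced $\sigma$. For $y\in\mathbb R^2$, the distance $d_{TV}(T+U,T+U+y)$ is an average of $d_{TV}(T,T+z)$ over the coordinatewise roundings $z$ of $y$. For $y=\eta\Sigma_\sigma^{1/2}\Gamma$, these roundings satisfy the bounds of Lemma 3.4 with probability $1-o(1)$. Therefore
$$d_{TV}\big(T+U,\ T+U+\eta\Sigma_\sigma^{1/2}\Gamma\big)\to0.$$
Removing $U$ from the second vector costs at most $\mathbb E|\Sigma_\sigma^{-1/2}U|/\eta\lesssim n^{-\delta}$. By Lemma 3.3, the conditional law of $T+U$ is then within $o(1)$ of $\mathcal N(\mathbb E[T\mid\sigma],\Sigma_\sigma)$.

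The correlation in $\Sigma$ is bounded away from $1$. So Lemma 3.2 shows that this normal law is within $o_P(1)$ of $\mathcal N((\bar M,\mu),\Sigma)$. Average over $\sigma$.

(3) On a subsequence with $k\alpha^k/n\ge c$, part (2) applies. Thus $X$ is asymptotically normal with mean $\mu$ and variance $\Sigma_{22}$, where $(1+c')\mu\le\Sigma_{22}=o(\mu^2)$ for some $c'>0$. A Poisson approximation would require both $\rho_n/\mu\to1$ and $\rho_n/\Sigma_{22}\to1$, which is impossible. $\square$

## 4 Discussion on several consecutive lengths

The noise that hides the communities comes from paths, and nearby cycle counts share it. We prove Theorem 1.3 by cancelling this noise with a finite difference in the length. In this section the spins are random, and the hypotheses of Theorem 1.3 hold.

Let $F$ be a linear forest or a loose cycle with $s<k+m$ hyperedges. Define $Y_F$ as the average of $\prod_{e\in F'}(I_e/\bar p-1)$ over all copies $F'$ of $F$ on $[n]$. The next lemma is a hypergraph version of the second moment estimates for centred paths in [10].

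**Lemma 4.1.** *If $F$ is a linear forest with $j\ge1$ components, then $\mathbb EY_F^2\le\lambda^{2s}(Ck^3/n)^j$ under both models. If $F$ is a cycle with $s\ge k$, then $Y_F/\lambda^s$ tends in probability to $1$ under $\mathbb P_n$ and to $0$ under $\tilde{\mathbb P}_n$.*

*Proof.* Expand the square, fixing one copy $F$ and choosing the other copy $F'$ uniformly. Suppose their common hyperedges form a linear forest with $h$ hyperedges and $t$ components, and that they have $u$ further common vertices.

Given $\sigma$, an unshared hyperedge contributes $\psi_e-1$. A shared one contributes a nonnegative factor of at most $(1+C\bar p)\psi_e/\bar p$. At most $4(t+u)$ unshared hyperedges contain a common vertex. Every other unshared hyperedge has $d-2$ vertices lying in no other hyperedge, and averaging their spins gives $\pm\lambda$. For $t+u\ge1$, the expected product therefore has absolute value at most
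$$C^{t+u}\lambda^{2(s-h)}\bar p^{-h}.$$

There are at most $(Ck^3)^{t+u}$ ways to specify the shared paths and vertices in both copies. A loose path of length $h'$ has at most $C((d-2)!)^{h'}$ automorphisms, and $(d-2)!\,n^{1-d}\le\bar p/\alpha$. So each specification has probability at most $(C/n)^{t+u}(\bar p/\alpha)^h$. Since $\alpha\lambda^2>1$, the total for given $t,u$ is at most $\lambda^{2s}(Ck^3/n)^{t+u}$.

If $F$ is a forest, the expected product vanishes unless every component meets $F'$. This requires $t+u\ge j$, and proves the first claim.

If $F$ is a cycle, then $\mathbb EY_F=\lambda^s$. Disjoint copies contribute at most $(\mathbb EY_F)^2$, and $F'=F$ contributes $O(1/\nu_s)=o(\lambda^{2s})$. Hence $\mathrm{Var}\,Y_F=o(\lambda^{2s})$. Under $\tilde{\mathbb P}_n$ the unshared factors vanish, so the same bounds hold with mean zero. $\square$

*Proof of Theorem 1.3.* For $k\le l<k+m$, we have $X_l/\nu_l(\alpha)=1+\sum_FY_F$, where $F$ ranges over the nonempty subsets of one loose $l$-cycle.

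Write $Y_{s_1,\dots,s_j}$ for the variable of a forest with component lengths $s_1,\dots,s_j$, and put $s=\sum_is_i$. By choosing a starting position and the $j$ gaps, we see that the forests with $j$ components contribute
$$\frac lj\sum_{\substack{s_1,\dots,s_j\ge1\\ s<l}}\binom{l-s-1}{j-1}Y_{s_1,\dots,s_j}.\tag{11}$$
The terms with $s<k$ sum to $l\,Q_j(l)$, where $Q_j$ is a random polynomial of degree at most $j-1$. By Lemma 4.1, $\|l\,Q_j(l)\|_2\lesssim n^{-j/2}$ for fixed $j$.

A cycle has at most $l^{2j}$ subsets with $j$ components. So the same lemma bounds the total $L^2$ norm of the forest terms with $s\ge k$ by $o(\lambda^k)$, and of those with $j\ge m$ by $n^{-m/2+o(1)}$. The latter is also $o(\lambda^k)$, because $k\le(m-\epsilon)k^*$. Thus
$$\frac{X_l}{\nu_l(\alpha)}=1+\sum_{j=1}^{m-1}l\,Q_j(l)+\lambda^l+o_P(\lambda^k).$$

Replacing $\alpha$ by $\hat\alpha$ multiplies this by $e^{l\xi}$, where $\xi=\log(\alpha/\hat\alpha)=O_P(n^{-1/2})$. Expand the exponential, assigning order $i$ to $(l\xi)^i$ and order $j$ to $l\,Q_j(l)$. The products of total order at least $m$ sum to $o_P(\lambda^k)$. Those of order $1,\dots,m-1$ sum to $l\,Q(l)$, where $Q$ has degree at most $m-2$, or is zero when $m=1$. Hence
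$$\frac1l\Big(\frac{X_l}{\nu_l(\hat\alpha)}-1\Big)=Q(l)+\frac{\lambda^l+o_P(\lambda^k)}l.$$
The difference of order $m-1$ removes $Q$ and leaves
$$D=\big((1-\lambda)^{m-1}+o_P(1)\big)\lambda^k/k.$$
Under $\tilde{\mathbb P}_n$ the same calculation gives $D=o_P(\lambda^k/k)$. Both assertions follow. $\square$

## 5 Conclusion

Above the Kesten–Stigum threshold, and among diverging lengths $k=o(\log^2n)$, a loose cycle count has two separate thresholds. Its Poisson law ends at $\log_\alpha n-\log_\alpha\log n+O(1)$. Its usefulness for detection and estimation, together with the number of hyperedges, ends at the larger length $k^*+O(1)$.

Two questions remain open. The decoupling in Lemma 3.4 loses a factor $2^J$ in the exponent, with $J$ of order $k/\log n$, and we have not proved the lower bound for longer cycles. We also have no lower bound for $m\ge2$ cycle counts, so Theorem 1.3 need not be optimal.
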